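\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks

\newcommand{\X}{\mathbb{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}_p}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\pf}{\mathfrak{p}}
\newcommand{\rp}{\tilde{\mathfrak{p}}}
\newcommand{\ef}{\mathfrak{e}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\dX}{\mathrm{d}_{\mathbb{X}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large Sharp Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Bayesian nonparametric model is not dominated, posterior contraction rates (PCRs) cannot be derived from likelihood ratios. Camerlenghi, Dolera, Favaro and Mainini obtained Wasserstein PCRs for such models by assuming that the posterior is Lipschitz in the empirical measure, but their rates are slower than the minimax rate. In this paper, we characterize the rate under a weaker assumption, which involves only the predictive distribution. If the Lipschitz constants are bounded, the posterior contracts uniformly at a given regular rate, no faster than that of the empirical measure, if and only if the next observation is predicted to fall within that distance of the sample. The proof combines a contraction argument with Brouwer's theorem, and needs no sieve and no formula for the posterior or its mean. As refinements, we obtain the minimax rate $n^{-1/\max(d,2p)}$ in the $p$-Wasserstein distance and dimension $d\neq 2p$ under a mild small-ball condition, a rate with optimal exponent under a prior mass condition, and a local version of the characterization. The results are illustrated with the Dirichlet process prior and the normalized extended Gamma process prior.
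\end{abstract}

\section{Introduction}

A Bayesian procedure is consistent if, for data drawn from a fixed distribution, the posterior eventually puts almost all of its mass near that distribution \citep{Doob,Schwartz,DF86}. A posterior contraction rate (PCR) measures how near. The general theory of PCRs, initiated by \cite{GGV} and \cite{SW}, works with likelihood ratios; see \citet[Chapter 8]{GV}, and \cite{Chae} and \cite{DFM} for the role of Wasserstein distances. It does not apply when a discrete prior, such as the Dirichlet process \citep{Ferguson}, is placed directly on the law of the observations. For these non-dominated models, a general PCR in the $p$-Wasserstein distance was given by \citet[Theorem 3.1]{CDFM}. They assume that the sample space is totally bounded and that the posterior is Lipschitz in the empirical measure, a property studied by \cite{DM}, and they reduce the problem to a finite partition. In dimension $d$ their theorem yields the rate $n^{-1/(2(d+p))}$ for the Dirichlet process. The journal version \citep{CDFMj} reports rates of the form $n^{-1/(d+2)}$ under further assumptions on the prior and on the true distribution. For $p=1$, both are polynomially slower than the minimax rate \citep{SP}. The rate of the empirical measure was recently recovered by \cite{MBFL} for the Dirichlet process with $p=1$, and by \citet[Theorem 5.19]{PSY} for posteriors on $\mathbb R^d$ that satisfy a fluctuation bound and whose mean is a linear combination of a base measure and the empirical measure. Both results use the explicit form of the posterior mean, and they leave open which rate follows from continuity.

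In this paper, we show that under continuity the rate is governed by one scalar quantity: the distance $h_n$ from the next observation, drawn from the predictive distribution, to its nearest neighbour in the sample. This quantity ignores how the predictive distribution weights the observed points, so it is easily seen to give a lower bound. Our main result is that it also gives an upper bound. For bounded Lipschitz constants, and for any regular sequence $\rho_n$ that dominates the mean Glivenko--Cantelli rate, the posterior contracts uniformly at rate $\rho_n$ if and only if $h_n=O(\rho_n)$ uniformly. Continuity is required only of the predictive distribution, and only up to an additive error. Total boundedness is required only of a set that carries the true distribution. We then bound $h_n$ in terms of the prior. A weak small-ball condition on the probabilities of cells gives the minimax rate $n^{-1/\max(d,2p)}$, with a logarithmic factor if $d=2p$. For $p=1$ and $d\geq3$ this is $n^{-1/d}$, in place of $n^{-1/(2d+2)}$ or $n^{-1/(d+2)}$. A prior mass of at least $\exp(-C\delta^{-\kappa})$ on Wasserstein balls of radius $\delta$ gives the Glivenko--Cantelli rate plus $n^{-1/(\kappa+p)}$, and this exponent cannot be improved.

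Section \ref{sec:setting} sets up the problem and outlines the argument. Section \ref{sec:main} contains the main theorem, its proof and its refinements. Section \ref{sec:examples} treats two classical priors and three priors that delimit the results, and Section \ref{sec:discussion} lists what remains open. The Appendix collects auxiliary lemmas and the proofs of the refinements. Numbered results of \cite{CDFM} are quoted from the arXiv version.

\section{Wasserstein PCRs in Bayesian nonparametrics}\label{sec:setting}

Let $\X$ be a Polish space with a compatible metric $\dX$, and let $\Pc(\X)$ be the set of its Borel probability measures, with the weak topology. A random probability measure $\rp$ has prior law $\pi$ and, given $\rp$, the observations $X_1,X_2,\dots$ are independent with law $\rp$. We write $\mu_n$ for the law of $X^{(n)}:=(X_1,\dots,X_n)$, and $\ef^{x}:=n^{-1}\sum_{i=1}^n\delta_{x_i}$ for the empirical measure of $x\in\X^n$. A posterior is a sequence of kernels $\pi_n(\cdot|x)$, $n\ge1$, that are versions of the law of $\rp$ given $X^{(n)}=x$. Its mean
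\[
\alpha_n(x)=\alpha_n(\cdot|x):=\int\pf(\cdot)\,\pi_n(\ud\pf|x)
\]
is the predictive distribution. We assume throughout that each $\alpha_n(x)$ has a finite moment of order $p$, where $p\geq1$ is fixed. In a non-dominated model the data may lie in a $\mu_n$-null set, so the versions used at different sample sizes must fit together.

\begin{definition}
A posterior is \emph{coherent} if, for every $n\geq1$ and every $x\in\X^n$,
\begin{equation}\label{coherent}
\pi_n(\ud\pf|x)\,\pf(\ud z)=\alpha_n(\ud z|x)\,\pi_{n+1}(\ud\pf|x,z).
\end{equation}
\end{definition}

Suppose that $\pf\sim\pi_n(\cdot|x)$ and that, given $\pf$, $Z\sim\pf^{\otimes m}$. By induction on $m$, \eqref{coherent} shows that the law of $\pf$ given $Z$ is $\pi_{n+m}(\cdot|x,Z)$. Hence
\begin{equation}\label{tower}
\E[\pf\,|\,Z]=\alpha_{n+m}(x,Z).
\end{equation}
If every $\mu_n$ has full support, as happens when $\pi$ has full support, then weakly continuous posteriors are automatically coherent, and weakly continuous predictive distributions are the means of a coherent posterior. See Lemma \ref{lem:coherent}.

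\subsection{Wasserstein PCRs}

We write $\W(\gamma,\gamma')$ for the $p$-Wasserstein distance, that is the infimum of $(\int\dX^p\,\ud\omega)^{1/p}$ over all couplings $\omega$ of $\gamma$ and $\gamma'$. For a real random variable $V$ we put $\|V\|:=(\E|V|^p)^{1/p}$. By \emph{convexity} we always mean the inequality
\begin{equation}\label{convex}
\W^p\big(\E[\gamma|\mathcal G],\E[\gamma'|\mathcal G]\big)\leq\E\big[\W^p(\gamma,\gamma')\,\big|\,\mathcal G\big],
\end{equation}
which holds for random probability measures $\gamma,\gamma'$ and any $\sigma$-field $\mathcal G$, and in particular for finite mixtures \citep[Theorem 4.8]{Villani}.

Let $q$ be the true distribution, let $\xi\sim q^{\otimes n}$ and, given $\xi$, let $\pf\sim\pi_n(\cdot|\xi)$. We set
\[
\epsilon_n(q):=\|\W(\pf,q)\|,\qquad r_n(q):=\|\W(\ef^\xi,q)\|.
\]
By Markov's inequality, the posterior probability of $\{\W(\pf,q)>M\epsilon_n(q)\}$ has expectation at most $M^{-p}$, so $\epsilon_n(q)$ is a PCR at $q$. It coincides with the $p$-Wasserstein PCR of \cite{CDFM} for $p=1$, and dominates it for $p>1$ by Jensen's inequality. The sequence $r_n(q)$ is the mean Glivenko--Cantelli rate. The \emph{predictive nearest-neighbour distance} is
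\begin{equation}\label{hn}
h_n(q):=\|\Delta_n(\xi)\|,\qquad\text{where}\quad
\Delta_n(x):=\Big(\int_\X\min_{1\le i\leq n}\dX(z,x_i)^p\,\alpha_n(\ud z|x)\Big)^{1/p}.
\end{equation}
For the discrete metric, $\Delta_n(x)^p$ is the predictive probability of a new value. In general, $\Delta_n$ is a Bayesian relative of the metric missing mass studied by \cite{Maurer}.

Let $a_n(q):=\E[\alpha_n(\xi)]$ be the sampling mean of the predictive distribution, and let $b_n(q):=\W(a_n(q),q)$ be its bias. Our starting point is
\begin{equation}\label{split}
\epsilon_n(q)\leq\|\W(\pf,\alpha_n(\xi))\|+\|\W(\alpha_n(\xi),a_n(q))\|+b_n(q).
\end{equation}
We bound the first term by comparing two independent continuations of the sample. The second term is controlled directly by continuity. The main difficulty is the bias. Take a sample of size about $n/2$ from some $q'$, and complete it to size $n$ with draws from the model. The predictive distribution does not change on average, while the empirical measure moves halfway towards it, so their discrepancy shrinks by a fixed factor. A topological argument shows that every finitely supported $q$ is approximately reached in this way from a suitable $q'$. This gives a recursion for the bias along dyadic sample sizes.

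\section{Main results}\label{sec:main}

Our continuity assumption is that, for all $n\geq1$ and $x,y\in\X^n$,
\begin{equation}\label{C}
\W(\alpha_n(x),\alpha_n(y))\leq L_n\,\W(\ef^x,\ef^y)+\eta_n,
\end{equation}
where $L_n\geq1$ is nondecreasing and $\eta_n\geq0$ is nonincreasing. \cite{CDFM} assume that the $p$-Wasserstein distance between $\pi_n(\cdot|x)$ and $\pi_n(\cdot|y)$, built over $\W$, is at most $L_n\W(\ef^x,\ef^y)$. By convexity this implies \eqref{C} with $\eta_n=0$, once $L_n$ is replaced by $\max(1,L_1,\dots,L_n)$.

Fix a nonempty, totally bounded Borel set $K\subseteq\X$, and let $\Pc(K)$ be the set of probability measures carried by $K$. We denote by $\bar\epsilon_n$, $\bar r_n$ and $\bar h_n$ the suprema of $\epsilon_n(q)$, $r_n(q)$ and $h_n(q)$ over $q\in\Pc(K)$. They are finite under \eqref{C}. With $\bar r_0:=\operatorname{diam}(K)$, put
\[
m_n:=\lfloor n/(2L_{2n})^p\rfloor,\qquad\sigma_n:=\bar r_{m_n}+L_n\bar r_n+\eta_n .
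\]
We write $u_n\lesssim v_n$ if $u_n\leq Cv_n$ for all $n\ge1$, with $C$ independent of $n$. A positive nonincreasing sequence $\rho_n$ is called \emph{regular} if $n^\gamma\rho_n$ is nondecreasing for some $\gamma\in[0,1/p)$.

\begin{theorem}\label{main}
Let the posterior be coherent and satisfy \eqref{C}. Then, for every $n\geq1$ and with $n_j:=\lfloor n/2^j\rfloor$,
\begin{equation}\label{mainbound}
\bar h_n-\bar r_n\ \leq\ \bar\epsilon_n\ \leq\ 30\,L_n\sum_{j=0}^{\lfloor\log_2n\rfloor}2^{-j/p}\big(\sigma_{n_j}+\bar h_{n_j}\big).
\end{equation}
Let $\rho_n$ be regular, with $\bar r_n+\eta_n\lesssim\rho_n$. Then $\bar h_n\lesssim\rho_n$ implies $\bar\epsilon_n\lesssim L_{2n}^2\rho_n$. In particular, if $L_n$ is bounded,
\begin{equation}\label{iff}
\bar\epsilon_n\lesssim\rho_n\qquad\text{if and only if}\qquad\bar h_n\lesssim\rho_n .
\end{equation}
\end{theorem}

The size of $\bar r_n$ is well understood. Say that $K$ has dimension at most $d>0$ if it can be covered by $O(\delta^{-d})$ balls of radius $\delta$ as $\delta\to0$. In this case the multiscale bound for empirical measures \citep{BLG,WB,SP} gives
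\begin{equation}\label{GC}
\bar r_n^{\,p}\lesssim\sum_{\ell\geq1}2^{-\ell p}\min\Big(1,\sqrt{2^{\ell d}/n}\Big)\lesssim\rho_{n,d}^{\,p},
\qquad
\rho_{n,d}:=\begin{cases}n^{-1/\max(d,2p)},&d\neq2p,\\ n^{-1/(2p)}(2+\log n)^{1/p},&d=2p.\end{cases}
\end{equation}
The sequence $\rho_{n,d}$ is regular, with $\gamma=1/(2p)$. On $K=[0,1]^d$, no estimator has worst-case risk of smaller order than $n^{-1/\max(d,2p)}$ \citep{SP}. Thus, on a cube of dimension $d\ne2p$ and with $\eta_n=0$, the criterion \eqref{iff} applies to every polynomial rate that is statistically possible.

\subsection{Proof of Theorem \ref{main}}

The elementary properties of $\W$ used below are listed in Lemma \ref{lem:transport}. As in that lemma, we write $g_K(\gamma):=(\int\dX(z,K)^p\gamma(\ud z))^{1/p}$. Note that $g_K(\alpha_n(x))\leq\Delta_n(x)$ for $x\in K^n$.

Any transport of $\alpha_n(x)$ onto $\ef^x$ moves each point at least as far as its nearest neighbour among $x_1,\dots,x_n$. So $\Delta_n(x)\leq\W(\alpha_n(x),\ef^x)$. By convexity, $\|\W(\alpha_n(\xi),q)\|\leq\epsilon_n(q)$. Therefore
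\begin{equation}\label{lower}
h_n(q)\leq\epsilon_n(q)+r_n(q),
\end{equation}
which gives the lower bound in \eqref{mainbound}. For the upper bound we treat the three terms of \eqref{split} in turn.

\paragraph{The first term.} We claim that, for every $x\in\X^n$ and $\pf\sim\pi_n(\cdot|x)$,
\begin{equation}\label{spread}
\|\W(\pf,\alpha_n(x))\|\leq5t+2\eta_n,\qquad\text{where } t:=\bar r_{m_n}+2g_K(\alpha_n(x)).
\end{equation}
Write $m:=m_n$. If $m=0$, the claim follows from $\W(\pf,\alpha_n(x))\leq g_K(\pf)+\operatorname{diam}(K)+g_K(\alpha_n(x))$ and $\|g_K(\pf)\|=g_K(\alpha_n(x))$. Let $m\geq1$, let $Z\sim\pf^{\otimes m}$ given $\pf$, and let $(\pf',Z')$ be an independent copy of $(\pf,Z)$. Lemma \ref{lem:transport}(c) gives $\|\W(\ef^Z,\pf)\|\leq t$. Conditioning on $Z$, and using \eqref{tower} and convexity, we get
\[
\|\W(\ef^Z,\alpha_{n+m}(x,Z))\|\leq t,
\]
and the same holds for $Z'$. The number $A:=\|\W(\ef^Z,\ef^{Z'})\|$ is finite, because $\alpha_n(x)$ has a finite moment of order $p$. The samples $(x,Z)$ and $(x,Z')$ share their first $n$ points, so their empirical measures are at distance at most $(m/(n+m))^{1/p}\W(\ef^Z,\ef^{Z'})$. By the triangle inequality, \eqref{C} and the choice of $m$,
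\[
A\leq2t+L_{n+m}\Big(\frac m{n+m}\Big)^{1/p}A+\eta_{n+m}\leq2t+\frac A2+\eta_n .
\]
Hence $A\leq4t+2\eta_n$. Since $\E[\ef^{Z'}|Z]=\alpha_n(x)$, convexity gives $\|\W(\ef^Z,\alpha_n(x))\|\leq A$. Adding $\|\W(\pf,\ef^Z)\|\le t$ proves \eqref{spread}.

\paragraph{The second term.} Let $q\in\Pc(K)$, and let $\xi,\xi'$ be independent with law $q^{\otimes n}$. By convexity and \eqref{C},
\[
\|\W(\alpha_n(\xi),a_n(q))\|\leq\|\W(\alpha_n(\xi),\alpha_n(\xi'))\|\leq2L_n\bar r_n+\eta_n .
\]
We combine this with \eqref{spread} at $x=\xi$, where $\|g_K(\alpha_n(\xi))\|\leq h_n(q)$. For $\pf\sim\pi_n(\cdot|\xi)$ we obtain
\begin{equation}\label{variance}
\|\W(\pf,a_n(q))\|\leq5\sigma_n+10h_n(q),
\qquad\text{and so}\qquad
\epsilon_n(q)\leq b_n(q)+5\sigma_n+10h_n(q).
\end{equation}

\paragraph{The third term.} Let $n\geq2$, $k:=\lfloor n/2\rfloor$ and $\lambda:=k/n\leq1/2$. Let $q$ be carried by a finite set $S\subseteq K$. We claim that there is $q'\in\Pc(S)$ such that
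\begin{align}
b_n(q)&\leq2^{-1/p}\,b_k(q')+7L_n\big(\sigma_k+2h_k(q')\big),\label{recursion}\\
\W(q,q')&\leq b_k(q')+h_k(q').\label{step}
\end{align}
For $u\in S^k$, let $\hat\alpha(u)$ be the image of $\alpha_k(u)$ under the map that sends $z$ to the nearest of $u_1,\dots,u_k$, with ties broken by the smallest index. Then $\hat\alpha(u)$ is carried by $\{u_1,\dots,u_k\}$, and $\W(\hat\alpha(u),\alpha_k(u))\leq\Delta_k(u)$. For $v\in\Pc(S)$ define
\[
\hat a(v):=\sum_{u\in S^k}\hat\alpha(u)\prod_{i=1}^kv(\{u_i\}),\qquad F(v):=\lambda v+(1-\lambda)\hat a(v).
\]
The map $F$ from the simplex $\Pc(S)$ to itself is polynomial, hence continuous. The support of $F(v)$ is contained in that of $v$. By Lemma \ref{lem:onto}, $F$ is onto, so we may choose $q'$ with
\begin{equation}\label{preimage}
q=\lambda q'+(1-\lambda)\hat a(q').
\end{equation}
Write $a:=a_k(q')$, $\hat a:=\hat a(q')$ and $h:=h_k(q')$. Convexity gives $\W(a,\hat a)\leq h$, and hence $g_K(a)\leq h$. It also gives $\W(q,q')\leq\W(\hat a,q')\leq h+b_k(q')$, which is \eqref{step}.

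Now draw $U\sim(q')^{\otimes k}$, then $\pf\sim\pi_k(\cdot|U)$, then $Z\sim\pf^{\otimes(n-k)}$, and put $Y:=(U,Z)\in\X^n$. By \eqref{tower},
\begin{equation}\label{martingale}
\E[\alpha_n(Y)]=\E[\pf]=a.
\end{equation}
Since $n-k\geq k$, Lemma \ref{lem:transport}(b)--(c) and \eqref{variance} give
\begin{align*}
\|\W(\ef^Z,\hat a)\|&\leq\|\W(\ef^Z,\pf)\|+\|\W(\pf,a)\|+\W(a,\hat a)\\
&\leq(\bar r_k+2h)+(5\sigma_k+10h)+h\ \leq\ 6\sigma_k+13h .
\end{align*}
Also $\|\W(\ef^U,q')\|\leq\bar r_k\le\sigma_k$. Comparing $\ef^Y=\lambda\ef^U+(1-\lambda)\ef^Z$ with \eqref{preimage}, we deduce from convexity that
\[
\|\W(\ef^Y,q)\|\leq6\sigma_k+13h .
\]
Let $\xi\sim q^{\otimes n}$ be independent of $Y$. By \eqref{martingale}, convexity and \eqref{C},
\begin{equation}\label{piece1}
\W(a_n(q),a)\leq\|\W(\alpha_n(\xi),\alpha_n(Y))\|\leq L_n(\bar r_n+6\sigma_k+13h)+\eta_n\leq L_n(7\sigma_k+13h),
\end{equation}
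where the last step uses $\bar r_n+\eta_n\leq\bar r_k+\eta_k\leq\sigma_k$. On the other hand, \eqref{preimage} and convexity give
\begin{equation}\label{piece2}
\W(a,q)\leq\big(\lambda\W^p(a,q')+(1-\lambda)\W^p(a,\hat a)\big)^{1/p}\leq2^{-1/p}b_k(q')+h .
\end{equation}
Adding \eqref{piece1} and \eqref{piece2} proves \eqref{recursion}.

\paragraph{Conclusion.} Let $J:=\lfloor\log_2n\rfloor$, so that $n_J=1$ and $n_{j+1}=\lfloor n_j/2\rfloor$. For $v\in\Pc(K)$ and $\xi_1\sim v$, convexity gives $b_1(v)\leq\|\W(\alpha_1(\xi_1),\delta_{\xi_1})\|=h_1(v)$. Applying \eqref{recursion} $J$ times, we find that every finitely supported $q\in\Pc(K)$ satisfies
\[
b_n(q)\leq2^{-J/p}\bar h_1+28L_n\sum_{j=1}^J2^{-j/p}\big(\sigma_{n_j}+\bar h_{n_j}\big).
\]
For arbitrary $q,v\in\Pc(K)$, Lemma \ref{lem:transport}(b), convexity and \eqref{C} give
\begin{equation}\label{approx}
b_n(q)\leq b_n(v)+(1+L_n)\W(q,v)+\eta_n .
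\end{equation}
Finitely supported measures are dense in $\Pc(K)$, so the preceding bound extends to all $q\in\Pc(K)$ at the cost of $\eta_n\leq\sigma_n$. Together with \eqref{variance}, this proves \eqref{mainbound}.

Finally, let $\rho_n$ be regular with $\bar r_n+\eta_n\lesssim\rho_n$. Regularity means that $\rho_k\leq(n/k)^\gamma\rho_n$ for $1\le k\leq n$. If $m_n\geq1$, then $n/m_n\leq2(2L_{2n})^p$, and so $\rho_{m_n}\leq4L_{2n}\rho_n$. If $m_n=0$, then $n<(2L_{2n})^p$, and so $\rho_1\leq2L_{2n}\rho_n$. Consequently $\sigma_n\lesssim L_{2n}\rho_n$. Moreover $n/n_j\leq2^{j+1}$, so that
\begin{equation}\label{geometric}
\sum_{j=0}^J2^{-j/p}\rho_{n_j}\leq2^\gamma\rho_n\sum_{j\geq0}2^{-j(1/p-\gamma)}\lesssim\rho_n .
\end{equation}
The remaining assertions now follow from \eqref{mainbound}. \qed

\subsection{Some refinements of Theorem \ref{main}}

In this subsection the posterior is coherent, and $D:=\operatorname{diam}(\X)$. All proofs are in Appendix \ref{app:proofs}. We first give a condition on the prior that yields the minimax rate. For a Borel set $A$, let $\rp_{A^c}$ be $\rp$ conditioned on $A^c$, with $\rp_{A^c}:=0$ if $\rp(A)=1$.

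\begin{corollary}\label{cor:minimax}
Let $K=\X$, let every $\mu_n$ have full support, and suppose that for some $C,d>0$ and $s\geq0$:
\begin{enumerate}
\item[i)] for each $\ell\geq1$, $\mathcal A_\ell$ is a Borel partition of $\X$ into at most $C2^{\ell d}$ cells of diameter at most $2^{-\ell}D$;
\item[ii)] \eqref{C} holds with $L_n\lesssim n^s$ and $\eta_n\lesssim\rho_{n,d}$;
\item[iii)] for each $\ell\ge1$, each union $A\neq\X$ of cells of $\mathcal A_\ell$ and each $t\in(0,1/2]$,
\[
\Prob\big[\rp(A)\leq t\,\big|\,\rp_{A^c}\big]\geq\exp(-C2^{\ell d}/t)\qquad\text{a.s. on }\{\rp(A)<1\}.
\]
\end{enumerate}
Then $\bar\epsilon_n\lesssim n^{2s}\rho_{n,d}$.
\end{corollary}

Assumption iii) is a conditional form of the positivity condition of \cite{DF90}, and it allows exponentially small probabilities. It takes the place of the assumption on posterior means and variances in \citet[Corollary 3.1]{CDFM}. With the parameter value $\alpha=1/2$ established there for the Dirichlet process, that corollary gives the rate $n^{-(1-2ds)/(2(d+p))}$. For $d>2p$, Corollary \ref{cor:minimax} gives $n^{-(1-2ds)/d}$. The range of $s$ is the same, and the exponent is multiplied by $2(d+p)/d$.

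If only the prior mass of Wasserstein balls is known, we still obtain an explicit rate. Put
\[
\phi(\delta):=\sup_{q\in\Pc(K)}\big[-\log\pi(\{\pf:\W(\pf,q)\leq\delta\})\big].
\]

\begin{corollary}\label{cor:mass}
Let $D<\infty$ and assume \eqref{C}. For all $n\geq1$ and $\delta>0$,
\begin{equation}\label{mass}
\bar h_n\leq2(L_n+2)(\delta+\bar r_n)+\eta_n+2D\Big(\frac{1+\phi(\delta)}n\Big)^{1/p}.
\end{equation}
Suppose also that $L_n$ is bounded. If $\pi$ has full support and $\eta_n\to0$, then $\bar h_n\to0$ and $\bar\epsilon_n\to0$. If $K$ has dimension at most $d$, $\eta_n\lesssim\rho_{n,d}$, and $\phi(\delta)\leq C\delta^{-\kappa}$ for some $C,\kappa>0$ and all $\delta\leq1$, then
\[
\bar\epsilon_n\lesssim\rho_{n,d}+n^{-1/(\kappa+p)}.
\]
\end{corollary}

The next proposition localizes \eqref{iff}: the rate near a given distribution depends only on the behaviour of $h_n$ near that distribution. By Corollary \ref{cor:mass}, its assumption $\bar h_n\to0$ is automatic for a prior with full support on a bounded space.

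\begin{proposition}\label{prop:local}
Assume \eqref{C} with $L_n$ bounded, and assume that $\bar h_n\to0$. Let $\rho_n$ be regular, with $\sum_\ell\rho_{2^\ell}<\infty$ and $\bar r_n+\eta_n\lesssim\rho_n$. For every $\pf_0\in\Pc(K)$, the following are equivalent:
\begin{enumerate}
\item[i)] $\sup_{q\in B}\epsilon_n(q)\lesssim\rho_n$ for some $\W$-neighbourhood $B$ of $\pf_0$ in $\Pc(K)$;
\item[ii)] $\sup_{q\in B}h_n(q)\lesssim\rho_n$ for some $\W$-neighbourhood $B$ of $\pf_0$ in $\Pc(K)$.
\end{enumerate}
\end{proposition}

One may also ask for contraction around the empirical measure at every possible sample, as in \cite{DF90}. For this property our two conditions are necessary as well as sufficient, among all priors.

\begin{proposition}\label{prop:samplewise}
Let $K=\X$, and let $\rho_n$ be regular with $\bar r_n\lesssim\rho_n$. A coherent posterior satisfies
\begin{equation}\label{samplewise}
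\sup_{x\in\X^n}\Big(\int\W^p(\pf,\ef^x)\,\pi_n(\ud\pf|x)\Big)^{1/p}\lesssim\rho_n
\end{equation}
if and only if $\bar h_n\lesssim\rho_n$ and \eqref{C} holds with $L_n$ bounded and $\eta_n\lesssim\rho_n$.
\end{proposition}

We conclude with a bound at a single distribution $q$, in the format of \citet[Theorem 3.1]{CDFM}. That theorem involves a sum $M_n$ of errors of posterior means and a sum $V_n$ of posterior standard deviations, both taken over the cells of a partition. It is $V_n$ that limits their rate for the Dirichlet process, and \eqref{spread} lets us replace it by a Glivenko--Cantelli term. Let $A_1,\dots,A_N$ be a Borel partition of $\X$ into cells of diameter at most $2\delta$. For $\xi\sim q^{\otimes n}$, let $G(\xi)\subseteq\X^n$ be the product of the cells containing $\xi_1,\dots,\xi_n$, and suppose that $\mu_n(G(\xi))>0$ a.s. Put
\[
\check\alpha(\xi):=\frac1{\mu_n(G(\xi))}\int_{G(\xi)}\alpha_n(y)\,\mu_n(\ud y),\qquad
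M_n:=\sum_{j=1}^N\E\big|\check\alpha(\xi)(A_j)-\ef^\xi(A_j)\big| .
\]
Here $\check\alpha(\xi)(A_j)$ is the posterior mean of $\rp(A_j)$ given all the cell counts. It depends on the prior only through the law of $(\rp(A_1),\dots,\rp(A_N))$.

\begin{proposition}\label{prop:sieve}
Let $K=\X$ and assume \eqref{C}. Then
\[
\epsilon_n(q)\leq r_n(q)+5\bar r_{m_n}+3\eta_n+2(1+L_n)\delta+D(M_n/2)^{1/p}.
\]
\end{proposition}

\section{Examples}\label{sec:examples}

We first revisit the two priors considered by \cite{CDFM}, and then show that the assumptions and exponents of Section \ref{sec:main} are needed.

\subsection{The Dirichlet process prior}

Let $\pi$ be the Dirichlet process with total mass $c>0$ and base distribution $H$, where $H$ has a finite moment of order $p$. The space $\X$ need not be bounded. The conjugate posterior is coherent, because \eqref{coherent} is the conjugacy formula for one observation from the Dirichlet process with parameter $cH+n\ef^x$. Its mean is $\alpha_n(x)=(cH+n\ef^x)/(c+n)$. By convexity, \eqref{C} holds with $L_n=1$ and $\eta_n=0$. Moreover,
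\[
\bar h_n^{\,p}\leq\frac c{c+n}\sup_{w\in K}\int\dX(z,w)^pH(\ud z)\lesssim\frac1n .
\]
Theorem \ref{main} gives $\bar\epsilon_n\lesssim\rho_{n,d}$ whenever $K$ has dimension at most $d$. The rate thus adapts to the dimension of the support of the true distribution, in any Polish space. For Euclidean spaces and the ambient dimension, rates of this form are due to \cite{MBFL} and \cite{PSY}.

This prior also shows how mild assumption iii) of Corollary \ref{cor:minimax} is. The variable $\rp(A)$ is independent of $\rp_{A^c}$ and has a Beta law with parameters $cH(A)$ and $cH(A^c)$. For $t\le1/2$ this gives $\Prob[\rp(A)\leq t]\geq c'H(A^c)t^c$, with $c'>0$ depending only on $c$. So iii) holds as soon as $H$ gives each cell of $\mathcal A_\ell$ a mass of at least $\exp(-C'2^{\ell d})$, for some constant $C'$.

\subsection{The normalized extended Gamma process prior}

Let $\X$ have diameter $D<\infty$, and let $\nu$ be a finite measure with full support and total mass $c$. Let $\beta:\X\to[\beta_0,\beta_1]\subset(0,\infty)$ be continuous. The prior is the law of the normalized completely random measure with intensity $s^{-1}e^{-s\beta(z)}\ud s\,\nu(\ud z)$. By \citet[Proposition 2]{JLP}, in the form given by \citet[Section 4.2]{CDFM}, its predictive distribution is
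\[
\alpha_n(\ud z|x)=\Big(\int_0^\infty\frac u{u+\beta(z)}f_x(u)\,\ud u\Big)\Big(\ef^x+\frac\nu n\Big)(\ud z),
\]
where $f_x$ is the probability density proportional to $u^{n-1}\exp\{-\int\log(u+\beta)\,\ud(\nu+n\ef^x)\}$. This last expression is continuous in $x$ and bounded by the integrable function $u^{n-1}(u+\beta_0)^{-n-c}$, so $\alpha_n$ is weakly continuous. Each nonempty open set has positive $\rp$-mass a.s., so $\mu_n$ has full support. Lemma \ref{lem:coherent}(b) provides a coherent posterior.

Since $\alpha_n(x)\leq\ef^x+\nu/n$, the total variation distance between $\alpha_n(x)$ and $\ef^x$ is at most $c/n$. Hence
\[
\Delta_n(x)\leq\W(\alpha_n(x),\ef^x)\leq D(c/n)^{1/p},
\]
and \eqref{C} holds with $L_n=1$ and $\eta_n=2D(c/n)^{1/p}$. Theorem \ref{main} gives $\bar\epsilon_n\lesssim\rho_{n,d}$ for every $p\geq1$, whenever $K$ has dimension at most $d$. \cite{CDFM} treat $p=1$ and Lipschitz $\beta$. The additive term in \eqref{C} removes both restrictions.

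\subsection{Three priors on finite spaces}

\paragraph{The exponents are optimal.} Let $\X=K=\{0,1\}$, and identify a distribution with the mass $\theta$ that it gives to $1$, so that $\W(\theta,\theta')=|\theta-\theta'|^{1/p}$. Fix $\kappa>p$, put $c:=\kappa/p>1$, and let the prior density be proportional to $\exp(-\theta^{-c})$. For $\delta\le1$, each ball of radius $\delta$ contains a subinterval of $[\delta^p/2,1]$ of length $\delta^p/2$. So $\phi(\delta)\leq C\delta^{-\kappa}$.

To verify \eqref{C}, let $m$ and $v$ be the posterior mean and variance of $\theta$ after $j$ ones and $n-1-j$ zeros. The posterior means after a further one and after a further zero differ by $v/(m(1-m))$. The derivative of $(\theta-m)\theta^{j+1}(1-\theta)^{n-j}\exp(-\theta^{-c})$ integrates to zero on $[0,1]$. Under the same posterior, this reads
\[
(n+2)v=m(1-m)+c\operatorname{Cov}\big(\theta,(1-\theta)\theta^{-c}\big)\leq m(1-m),
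\]
where the covariance is nonpositive because $(1-\theta)\theta^{-c}$ is decreasing. Changing one observation therefore changes $\alpha_n(\{1\}|x)$ by at most $1/(n+2)$, and \eqref{C} holds with $L_n=1$ and $\eta_n=0$.

Now let $m$ be the posterior mean after $n$ zeros, so that $m=\epsilon_n(\delta_0)^p$. Integrating the derivative of $\theta(1-\theta)^{n+1}\exp(-\theta^{-c})$ gives, under this posterior,
\[
(n+2)m=1+c\,\E[(1-\theta)\theta^{-c}]\geq c(1-m)m^{-c},
\]
by Jensen's inequality for the convex function $(1-\theta)\theta^{-c}$. Hence $m\gtrsim n^{-1/(c+1)}$, and $\bar\epsilon_n\gtrsim n^{-1/(\kappa+p)}$. A finite set has dimension at most $d$ for every $d>0$. Taking $d<2p$, we see that the rate of Corollary \ref{cor:mass} is attained. The prior also satisfies assumption iii) of Corollary \ref{cor:minimax} with $1/t^c$ in place of $1/t$, while it misses the rate $n^{-1/(2p)}$. So the power of $t$ in that assumption cannot be raised.

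\paragraph{Marginal laws of single cells are not enough.} Let $\X=\{0,1\}^2$ with the Hamming distance, let $p=1$, and let $\rp$ be the product of two Bernoulli laws with independent uniform parameters. The posterior of each parameter is a Beta law, which increases stochastically with the number of ones. Monotone couplings show that the posterior is Lipschitz with $L_n=1$. Each $\rp(\{z\})$ has the positive density $-\log t$ on $(0,1)$, so the Bernoulli model for any single cell is consistent. Yet the posterior is carried by product measures, and it is inconsistent at $\frac12(\delta_{(0,0)}+\delta_{(1,1)})$. For this reason, $M_n$ in Proposition \ref{prop:sieve} is computed from the joint law of the cells, rather than one cell at a time as in the arXiv version of \cite{CDFM}. The two computations agree for the Dirichlet process.

\paragraph{Continuity is needed.} On $\X=\{0,1\}$, let $\theta$ be uniform on $\{0,1/2,1\}$. Then $\Delta_n(x)=0$ unless the sample is constant, and $\bar h_n\leq2^{-n/p}$. The posterior is nevertheless inconsistent at $\theta=1/3$. So $h_n$ does not control the rate without a restriction on $L_n$.

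\section{Discussion}\label{sec:discussion}

Under continuity of the predictive distribution, Wasserstein contraction reduces to whether the model predicts new observations near old ones. The proof draws on several familiar ideas. Continuing the sample with draws from the model goes back to \cite{Doob}; it underlies the predictive resampling of \cite{FHW} and appears in \citet[Appendix B.3]{CDFM}. The proof of \eqref{spread} is in the spirit of concentration bounds for Markov chains that contract a Wasserstein distance \citep{Ollivier}. The surjectivity of face-preserving maps is classical. To our knowledge, its use to control the bias of a posterior and the resulting criterion \eqref{iff} are new.

Several questions remain. When $L_n$ diverges, the two sides of \eqref{mainbound} do not match, and we do not claim that the factor $L_{2n}^2$ is optimal. The characterization holds uniformly over $\Pc(K)$ or over a neighbourhood, and not at a single distribution. True distributions with unbounded support, which \cite{PSY} treat for their class of posteriors, would require tracking moments along the recursion \eqref{recursion}. Finally, priors such as the Pitman--Yor process would call for a version of \eqref{C} in which $\eta_n$ depends on the number of distinct observations.

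\appendix

\section{Auxiliary lemmas of Section \ref{sec:setting}}

\begin{lemma}\label{lem:coherent}
Suppose that $\mu_n$ has support $\X^n$ for every $n$.
\begin{enumerate}
\item[(a)] A posterior such that every map $x\mapsto\pi_n(\cdot|x)$ is weakly continuous is coherent.
\item[(b)] Weakly continuous versions $\alpha_n$, $n\ge1$, of the predictive distributions are the means of a coherent posterior.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts. Continuous functions that agree $\mu_n$-a.e.\ agree everywhere. If $\alpha_n$ is weakly continuous and $f$ is bounded and continuous on $\X^{n+1}$, then $x\mapsto\int f(x,z)\alpha_n(\ud z|x)$ is continuous, because $x\mapsto\delta_x\otimes\alpha_n(x)$ is weakly continuous.

(a) Integrate both sides of \eqref{coherent} against $\Phi(\pf)f(z)$, with $\Phi$ and $f$ bounded and continuous. Both integrals are continuous versions of $\E[\Phi(\rp)f(X_{n+1})|X^{(n)}=x]$, so they coincide.

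(b) For $x\in\X^n$, let $Q_x$ be the law of the sequence generated by $Z_1\sim\alpha_n(x)$, $Z_2\sim\alpha_{n+1}(x,Z_1)$, and so on. It is a version of the law of $(X_{n+i})_{i\geq1}$ given $X^{(n)}=x$, and its finite-dimensional distributions are weakly continuous in $x$. It is exchangeable for $\mu_n$-a.e.\ $x$, hence for every $x$. Let $\pi_n(\cdot|x)$ be its de Finetti measure, that is the law under $Q_x$ of the limit of the empirical measures. This defines a posterior with mean $\alpha_n(x)$. For bounded continuous $f,f_1,\dots,f_m$, the integral of $f(z)\prod_{i=1}^m\int f_i\,\ud\pf$ against either side of \eqref{coherent} equals $\int f(z_1)\prod_{i=1}^mf_i(z_{i+1})\,\ud Q_x$. These functions are closed under products and generate the Borel $\sigma$-field of $\Pc(\X)\times\X$, so \eqref{coherent} holds.
\end{proof}

\begin{lemma}\label{lem:transport}
For probability measures with finite moments of order $p$, the following hold.
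\begin{enumerate}
\item[(a)] If $g\geq0$ is $1$-Lipschitz, then $\|g\|_{L^p(\gamma)}\leq\|g\|_{L^p(\gamma')}+\W(\gamma,\gamma')$.
\item[(b)] Samples $\xi\sim q^{\otimes n}$ and $\xi'\sim v^{\otimes n}$ can be coupled so that $\|\W(\ef^\xi,\ef^{\xi'})\|\leq\W(q,v)$. Moreover, $r_n(q)$ is nonincreasing in $n$.
\item[(c)] Let $K$ be totally bounded and $g_K(\gamma):=\|\dX(\cdot,K)\|_{L^p(\gamma)}$. If $\pf$ is random and $Z\sim\pf^{\otimes m}$ given $\pf$, then $\|\W(\ef^Z,\pf)\|\leq\bar r_m+2g_K(\E[\pf])$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Minkowski's inequality under an optimal coupling. For (b), draw the pairs $(\xi_i,\xi_i')$ independently from an optimal coupling. Monotonicity follows from convexity, because the empirical measure of $n+1$ points is the average of its $n+1$ leave-one-out empirical measures. For (c), let $\gamma$ be deterministic, and let $v$ be its image under a nearest-point map onto a finite $\delta$-net of $K$. By (b), $r_m(\gamma)\leq r_m(v)+2\W(\gamma,v)\leq\bar r_m+2g_K(\gamma)+2\delta$. Let $\delta\to0$, put $\gamma=\pf$ and take norms. Since $g_K^p$ is linear, $\|g_K(\pf)\|=g_K(\E[\pf])$.
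\end{proof}

\section{Proofs of Section \ref{sec:main}}\label{app:proofs}

\subsection{Face-preserving maps of a simplex}

The following consequence of Brouwer's theorem is classical. The proof uses the device of \cite{Nash}.

\begin{lemma}\label{lem:onto}
Let $S$ be finite, and let $F:\Pc(S)\to\Pc(S)$ be continuous with $\operatorname{supp}F(v)\subseteq\operatorname{supp}v$ for every $v$. Then $F$ is onto.
\end{lemma}

\begin{proof}
Fix $q\in\Pc(S)$. Put $w_i(v):=\max(q_i-F(v)_i,0)$ for $i\in S$, and $c(v):=\sum_iw_i(v)$. By Brouwer's theorem, the map $v\mapsto(v+w(v))/(1+c(v))$ has a fixed point $v\in\Pc(S)$, at which $w(v)=c(v)v$. If $c(v)>0$, then $F(v)_i<q_i$ for every $i\in\operatorname{supp}v$. This is impossible, since $F(v)$ gives mass one to $\operatorname{supp}v$. So $c(v)=0$, which means that $q\leq F(v)$, and hence $q=F(v)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}

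Fix $n$ and $\ell$ with $2^{\ell d}\leq n$, and a union $A\neq\X$ of cells of $\mathcal A_\ell$. Put $T:=\rp(A)$, $Q:=\rp_{A^c}$ and $t:=\frac12(2^{\ell d}/n)^{1/2}$. On the event $\{Q\neq0\}=\{T<1\}$, let $\chi$ be the law of $T$ given $Q$, and let $\chi_n(\ud u)$ be the probability measure proportional to $(1-u)^n\chi(\ud u)$. We have $e^u(1-u)\leq1$ for $u\in[0,1]$, and $1-t\geq e^{-2t}$. By Jensen's inequality and iii),
\[
\exp\Big(n\int u\,\chi_n(\ud u)\Big)\leq\int e^{nu}\chi_n(\ud u)\leq\frac1{(1-t)^n\chi([0,t])}\leq\exp\Big(2nt+\frac{C2^{\ell d}}t\Big).
\]
Thus $\E[T(1-T)^n|Q]\leq c_\ell\,\E[(1-T)^n|Q]$, where $c_\ell:=(1+2C)(2^{\ell d}/n)^{1/2}$. For every Borel set $B\subseteq(A^c)^n$, it follows that
\[
\int_B\alpha_n(A|x)\,\mu_n(\ud x)=\E\big[T(1-T)^nQ^{\otimes n}(B)\big]\leq c_\ell\,\E\big[(1-T)^nQ^{\otimes n}(B)\big]=c_\ell\,\mu_n(B).
\]
So $\alpha_n(A|x)\leq c_\ell$ for $\mu_n$-a.e.\ $x\in(A^c)^n$. This bound is trivial when $2^{\ell d}>n$.

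Let $A_\ell(x)$ be the union of the cells of $\mathcal A_\ell$ that contain none of $x_1,\dots,x_n$. There are countably many pairs $(\ell,A)$, so for $\mu_n$-a.e.\ $x$ we have $\alpha_n(A_\ell(x)|x)\leq\min(1,c_\ell)$ for all $\ell$. A point at distance greater than $2^{-\ell}D$ from every $x_i$ lies in $A_\ell(x)$. Therefore, for $\mu_n$-a.e.\ $x$,
\[
\Delta_n(x)^p\leq\sum_{\ell\geq1}(2^{1-\ell}D)^p\min(1,c_\ell)\lesssim\rho_{n,d}^{\,p}.
\]
Such $x$ are dense in $\X^n$. By Lemma \ref{lem:transport}(a) and \eqref{C}, every $y\in\X^n$ satisfies
\[
\Delta_n(y)\leq\Delta_n(x)+(1+L_n)\max_i\dX(x_i,y_i)+\eta_n .
\]
Letting $x\to y$, we obtain $\bar h_n\lesssim\rho_{n,d}$. By i), $\X$ has dimension at most $d$, and the claim follows from \eqref{GC} and Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{cor:mass}}

We may assume that $D>0$ and $\phi(\delta)<\infty$. Fix $x\in K^n$, and put $t:=2(\delta+\bar r_n)$ and $G:=\{\W(\ef^{X^{(n)}},\ef^x)\leq t\}$. If $\W(\gamma,\ef^x)\leq\delta$ and $Y\sim\gamma^{\otimes n}$, then $\|\W(\ef^Y,\ef^x)\|\leq\delta+\bar r_n$, by coupling $Y$ with a sample from $\ef^x$ as in Lemma \ref{lem:transport}(b). Markov's inequality then gives $\Prob(G)\geq\frac12e^{-\phi(\delta)}$.

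Let $g(z):=\min_i\dX(z,x_i)$ and $f:=(g/D)^p$, which takes values in $[0,1]$. Since $e^{-u}\leq1-u/2$ on $[0,1]$, conditioning on $\rp$ shows that
\[
\E\exp\Big(\frac n2\int f\,\ud\rp-\sum_{i=1}^nf(X_i)\Big)\leq1 .
\]
On $G$ we have $n^{-1}\sum_if(X_i)\leq(t/D)^p$, by Lemma \ref{lem:transport}(a). Put $\gamma_G:=\E[\rp|G]=\E[\alpha_n(X^{(n)})|G]$. Jensen's inequality under $\Prob(\cdot|G)$ gives
\[
\frac12\int f\,\ud\gamma_G\leq\Big(\frac tD\Big)^p+\frac{\phi(\delta)+\log2}n,
\qquad\text{so that}\qquad
\|g\|_{L^p(\gamma_G)}\leq2t+2D\Big(\frac{1+\phi(\delta)}n\Big)^{1/p}.
\]
By convexity and \eqref{C}, $\W(\alpha_n(x),\gamma_G)\leq L_nt+\eta_n$. Since $\Delta_n(x)=\|g\|_{L^p(\alpha_n(x))}$, Lemma \ref{lem:transport}(a) yields \eqref{mass}.

As $K$ is totally bounded, $\bar r_n\to0$ and $\Pc(K)$ is totally bounded for $\W$. As $D<\infty$, $\W$ metrizes weak convergence. So if $\pi$ has full support, then $\phi(\delta)<\infty$ for all $\delta>0$. Letting $n\to\infty$ and then $\delta\to0$ in \eqref{mass} gives $\bar h_n\to0$, and dominated convergence in \eqref{mainbound} gives $\bar\epsilon_n\to0$. For the last assertion, take $\delta=n^{-1/(\kappa+p)}$ in \eqref{mass}, and apply \eqref{iff} to the regular sequence $\rho_{n,d}+n^{-1/(\kappa+p)}$. \qed

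\subsection{Proof of Proposition \ref{prop:local}}

By \eqref{lower}, i) implies ii). Conversely, let $B_t$ be the open ball of $\Pc(K)$ with centre $\pf_0$ and radius $t$, and suppose that ii) holds on $B_{2t}$. We prove that i) holds on $B_t$. Dominated convergence in \eqref{mainbound} gives $\bar\epsilon_n\to0$, so
\[
u_N:=\sup_{k\geq N}(\bar\epsilon_k+\bar h_k)+\sum_{\ell:\,2^\ell>N/2}\rho_{2^\ell}\longrightarrow0\qquad\text{as }N\to\infty.
\]
Let $N\ge1$ be an integer, to be chosen below, and let $n\geq N$. Let $J$ be the largest index with $n_J\geq N$. The integers $n_0,\dots,n_J$ lie in distinct intervals $[2^\ell,2^{\ell+1})$, so $\sum_{j\leq J}\rho_{n_j}\leq u_N$.

Start from a finitely supported $q_0\in B_t$, and construct $q_1,\dots,q_J$ by repeated use of \eqref{recursion} and \eqref{step}. Put $\beta_j:=b_{n_j}(q_j)$. Since $b_k\leq\epsilon_k$ by convexity, $\beta_j+h_{n_j}(q_j)\leq u_N$ for all $j\le J$. Let $i\leq J$ be the largest index such that $q_0,\dots,q_i\in B_{2t}$. By \eqref{recursion} and ii),
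\begin{equation}\label{localrec}
\beta_{j-1}\leq2^{-1/p}\beta_j+C\rho_{n_j},\qquad1\leq j\leq i,
\end{equation}
where $C$ does not depend on $N$, $n$ or $q_0$. Summing over $j$ gives $\sum_{j\leq i}\beta_j\leq(1+C)u_N/(1-2^{-1/p})$. If $i<J$, then \eqref{step} and ii) give
\[
\W(q_0,q_{i+1})\leq\sum_{j=1}^{i}\big(\beta_j+h_{n_j}(q_j)\big)+u_N\leq C'u_N,
\]
with $C'$ again independent of $N$, $n$ and $q_0$. Choose $N$ so that $C'u_N<t$. Then $q_{i+1}\in B_{2t}$, which contradicts the definition of $i$. Hence $i=J$. Iterating \eqref{localrec}, and using $2^J>n/(2N)$ and \eqref{geometric}, we obtain
\[
b_n(q_0)\leq(2N/n)^{1/p}u_N+2C\sum_{j=1}^J2^{-j/p}\rho_{n_j}\lesssim\rho_n,
\]
since $n^{-1/p}\lesssim\rho_n$ by regularity. By \eqref{approx} this bound extends to every $q\in B_t$, and \eqref{variance} completes the proof. \qed

\subsection{Proofs of Propositions \ref{prop:samplewise} and \ref{prop:sieve}}

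In both propositions $K=\X$, so $g_K=0$, and the right-hand side of \eqref{spread} equals $5\bar r_{m_n}+2\eta_n$.

Suppose that \eqref{samplewise} holds. By convexity, $\Delta_n(x)\leq\W(\alpha_n(x),\ef^x)\leq C\rho_n$ for all $x$. So $\bar h_n\leq C\rho_n$, and \eqref{C} holds with $L_n=1$ and $\eta_n=2C\rho_n$. Conversely, the two conditions imply $\bar\epsilon_n\lesssim\rho_n$ by Theorem \ref{main}. Given $x$, put $q:=\ef^x$. By convexity and \eqref{C}, $\W(\alpha_n(x),a_n(q))\leq L_n\bar r_n+\eta_n$. Since $b_n(q)\leq\bar\epsilon_n$, we get $\W(\alpha_n(x),\ef^x)\lesssim\rho_n$ uniformly in $x$. Adding \eqref{spread} gives \eqref{samplewise}, and Proposition \ref{prop:samplewise} is proved.

For Proposition \ref{prop:sieve}, every $y\in G(\xi)$ satisfies $\W(\ef^y,\ef^\xi)\leq2\delta$. By convexity and \eqref{C}, $\W(\alpha_n(\xi),\check\alpha(\xi))\leq2L_n\delta+\eta_n$. Couple $\check\alpha(\xi)$ and $\ef^\xi$ so that as much mass as possible stays within each cell. This gives
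\[
\W^p(\check\alpha(\xi),\ef^\xi)\leq(2\delta)^p+\frac{D^p}2\sum_{j=1}^N\big|\check\alpha(\xi)(A_j)-\ef^\xi(A_j)\big|,
\]
and hence $\|\W(\check\alpha(\xi),\ef^\xi)\|\leq2\delta+D(M_n/2)^{1/p}$. The claim follows from \eqref{spread} and the triangle inequality along $\pf$, $\alpha_n(\xi)$, $\check\alpha(\xi)$, $\ef^\xi$ and $q$. \qed

\end{document}
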